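\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\OP}{O_{\rm P}}
\newcommand{\oP}{o_{\rm P}}
\newcommand{\Pn}{{\rm P}^{(n)}_{\theta;f}}
\newcommand{\Qn}{Q^{(n)}}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{{\bf I}_d}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bG}{{\boldsymbol\Gamma}}
\newcommand{\bPhi}{{\boldsymbol\Phi}}
\newcommand{\ii}{{\rm i}}

\title{The Asymptotic Size of the Gaussian\\ VARMA Portmanteau Test is $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
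\maketitle

\begin{abstract}
The null hypothesis of a VARMA portmanteau test leaves the innovation density unspecified, so the size of the test is a supremum over all densities. Hallin and Liu (2022) pointed out that, for the Gaussian test of Chitturi, Hosking, and Li and McLeod, this supremum does not tend to the nominal level. We determine its limit. If the number $m$ of lags tends to infinity more slowly than the series length~$n$, the size tends to $1-1/e\approx0.632$, whatever the nominal level $\alpha<1/2$, the dimension $d$, the orders, and the parameter of the model. The critical value $\lambda md^2$, $\lambda>1$, has asymptotic size $1-e^{-1/\lambda}$, so that a test of size 5\% needs about 19.5 times the chi-square critical value. Over densities with a bounded standardized moment of order $2<r<5/2$, the size jumps from $\alpha$ to $1-1/e$ as $m$ crosses $n^{(2r-4)/(4-r)}$. Finally, a critical value obtained by permuting the residuals restores the nominal level uniformly over all densities, with no moment or identifiability condition.
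\end{abstract}

\section{Introduction}

\subsection{The Gaussian portmanteau test and its size}

Few fitted time series models are reported without a portmanteau test. The test was introduced by \citet{BP70}, refined by \citet{LB78}, and carried over to $d$-dimensional VAR and VARMA$(p,q)$ models by \citet{C74}, \citet{H80}, and \citet{LM81}. It rejects when the sum $\Qn$ of the normalized squared residual cross-covariances at lags $1,\dots,m$ exceeds the $(1-\alpha)$-quantile $c_\alpha$ of the chi-square law with $d^2(m-p-q)$ degrees of freedom. This approximation requires a large $m$, and Hosking suggests letting $m$ grow like $n^{1/2}$.

The supporting theory treats one innovation density $f$ at a time. \citet{HL22} give a precise form of the chi-square approximation for smooth densities with finite fourth moments. Normal limits for $m\to\infty$ were obtained, under four or more moments, by \citet{Ho96}, \citet{DR04}, and \citet{XW11}. For regularly varying tails and fixed lags, the limits of sample autocorrelations are those of \citet{DR86}.

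The null hypothesis, however, does not specify $f$. The {\it size} of the test is
\[
\sup_{\theta}\sup_f\ \Pn\big(\Qn>c_\alpha\big),
\]
where $\theta$ is the VARMA parameter. \citet[Sections~1.2 and~4.1]{HL22} stress that such suprema typically do not converge to $\alpha$, and this is one of their main reasons for turning to center-outward ranks. They do not quantify the failure. How large is the size? Which restrictions on $f$ bring it back to $\alpha$? Can a test of a fitted model keep its level over all $f$?

For Student's test the size is one \citep{BS56,R04}. The argument behind that fact does not apply here, since exact tests of randomness exist \citep{WW43} and the variances of sample autocorrelations obey bounds that are free of $f$ \citep{DR85}. These bounds do not settle the matter either: $c_\alpha/(md^2)\to1$, so Markov's inequality becomes trivial. Among the closest results, \citet{HMM92} note that normal approximations to permutational laws can be arbitrarily bad, and compute the permutational range of the lag-one autocorrelation. \citet{DFH06} give distribution-free tail bounds for autocorrelations under symmetry. To our knowledge, the asymptotic size has not been determined even for $d=1$ and $p=q=0$.

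\subsection{The value of the size, and a remedy}

We answer the three questions. Our main result, Theorem~\ref{thm:size}, shows that
\[
\sup_f\ \Pn\big(\Qn>c_\alpha\big)\longrightarrow1-e^{-1}
\qquad\text{if } m\to\infty,\quad m/n\to0,\quad 0<\alpha<1/2,
\]
uniformly over compact sets of parameter values. It also gives the asymptotic size of all larger critical values. Theorem~\ref{thm:moments} locates the moment condition at which the size drops to~$\alpha$. For $m=\lfloor n^{1/2}\rfloor$, the critical order is $12/5$, and below it a single density attains the worst case along a subsequence. Theorem~\ref{thm:perm} shows that the same statistic, with a critical value computed from permuted residuals, is valid uniformly over all densities.

The lower bound has a simple explanation. Suppose that about $(n/m)^{1/2}$ innovations are much larger than the others. The number of pairs of them that fall within $m$ time units is roughly Poisson with mean one, and one such pair causes rejection. The substance of the theorem is that no density does worse, although densities may mix any number of scales, have no moments, and be nearly singular. We show that, after a truncation of small probability and on a scale that depends on the sample, the statistic behaves like a sum of independent nonnegative variables with small means. The bound then comes from the inequality conjectured by \citet{F04} and recently proved by \citet{Fu26} and \citet{NW26}, following a theorem of \citet{VT26}.

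Several of our tools have a history. The separation of the statistic into diagonal and cross terms is used by \citet{Ho96}, under whose assumptions the diagonal terms only affect the centering. Coupling a permutation with independent uniform variables goes back to \citet{Ha61}. Poisson limits for close pairs are studied by \citet{SB78}, and our subgraph counts are in the spirit of \citet{BDM17}.

Section~\ref{sec:setting} sets out the model and the notation. Section~\ref{sec:asymp} describes the statistic under arbitrary innovations, and Section~\ref{sec:size} derives its size. The permutation test is presented in Section~\ref{sec:perm}, and Section~\ref{sec:concl} closes with some open questions. Proofs are given in the Appendix.

\section{Notation and general setting}\label{sec:setting}

\subsection{VARMA models}

We observe $X_1,\dots,X_n\in\R^d$ satisfying
\[
\A_\theta(L)X_t=\B_\theta(L)\epsilon_t,\qquad
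\A_\theta(z)=\Id-\sum_{i=1}^p\A_iz^i,\quad \B_\theta(z)=\Id+\sum_{j=1}^q\B_jz^j,
\]
where $L$ is the lag operator and $\theta$ collects the coefficients. As in \citet{HL22}, initial values are zero: $X_t=\epsilon_t=0$ for $t\le0$. The innovations $\epsilon_1,\dots,\epsilon_n$ are i.i.d.\ with an {\it arbitrary} Lebesgue density $f$, and $\Pn$ denotes the law of the observations.

\begin{assumption}\label{ass:theta}
The parameter ranges over a compact set $\Theta$ on which $\det\A_\theta(z)$ and $\det\B_\theta(z)$ have no zeros in $\{|z|\le1\}$.
\end{assumption}

\begin{assumption}\label{ass:m}
The number of lags $m=m_n$ satisfies $m\to\infty$ and $m/n\to0$.
\end{assumption}

\noindent Identifiability is not assumed, and $p=q=0$ is allowed.

For $\vartheta\in\Theta$, let $Z_t(\vartheta)=\B_\vartheta(L)^{-1}\A_\vartheta(L)X_t$ be the residuals, $\bar Z(\vartheta)$ their average, and
\[
\bG_k(\vartheta)=\sum_{t=k+1}^n\big(Z_t(\vartheta)-\bar Z(\vartheta)\big)\big(Z_{t-k}(\vartheta)-\bar Z(\vartheta)\big)' .
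\]
Residuals are centered because $f$ need not have mean zero. The Gaussian quasi-maximum likelihood estimator $\hat\theta$ is any measurable minimizer of $\det\bG_0$ over $\Theta$. With all matrices evaluated at $\hat\theta$, the portmanteau statistic is
\[
\Qn=n\sum_{k=1}^m{\rm tr}\big(\bG_k'\bG_0^{-1}\bG_k\bG_0^{-1}\big).
\]
If $\bG_0(\hat\theta)$ is singular, no test rejects; the probability of this event will be seen to vanish uniformly.

\subsection{Standardized arrays and random permutations}

Write $|\cdot|$ for the Euclidean norm of a vector or a $d\times d$ matrix, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of larger arrays and matrices. For an array $a=(a_1,\dots,a_n)$, put $[a]=\|a\|+|\sum_ia_i|$. The letter $C$ denotes constants that do not depend on $n$, $m$, $\theta$, or $f$.

Call an array in $\R^d$ {\it standardized} if $\sum_ia_i=0$ and $\sum_ia_ia_i'=\Id$. Its {\it leverages} $h_i=|a_i|^2$ then sum to $d$. Define
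\[
W_k(a)=\sqrt n\sum_{t=k+1}^na_ta_{t-k}',\qquad W=(W_1,\dots,W_m),\qquad Q(a)=\|W(a)\|^2 .
\]
Then $\Qn=Q(\hat a)$, where $\hat a_t=\bG_0^{-1/2}(Z_t-\bar Z)$ are the standardized residuals at $\hat\theta$. A common orthogonal transformation of the $\hat a_t$ changes nothing below. Expanding the square gives $Q=D+R$, with the {\it diagonal terms} and {\it cross terms}
\[
D(a)=n\sum_{k=1}^m\sum_{t>k}h_th_{t-k},\qquad
R(a)=n\sum_{k=1}^m\ \sum_{s,t>k,\ s\ne t}(a_s'a_t)(a_{s-k}'a_{t-k}).
\]

Let $\sigma$ be a uniform random permutation of $\{1,\dots,n\}$, and write $a^\sigma=(a_{\sigma(1)},\dots,a_{\sigma(n)})$. We say that {\it item} $\sigma(t)$ occupies {\it position} $t$. Given their unordered values, the standardized innovations have the law of $a^\sigma$ for a fixed standardized array $a$. Hence an asymptotic bound that holds along every deterministic sequence of standardized arrays holds uniformly in $f$. We repeatedly use the following moment bounds.

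\begin{lemma}\label{lem:mom}
Fix $\nu\ge1$, let $n\ge\max(2\nu,8)$, and let $u^1,\dots,u^\nu$ be real arrays.
\begin{enumerate}
\item[(i)] For distinct $t_1,\dots,t_\nu$, $\big|\E\prod_ju^j_{\sigma(t_j)}\big|\le Cn^{-\nu}\prod_j[u^j]$.
\item[(ii)] For coefficients $c$ supported on $\nu$-tuples of distinct positions,
\[
\E\Big(\sum_{t_1,\dots,t_\nu}c_{t_1\dots t_\nu}\prod_ju^j_{\sigma(t_j)}\Big)^2\le Cn^{-\nu}\|c\|^2\prod_j[u^j]^2 .
\]
\item[(iii)] If $\Delta$ and $y$ are symmetric $n\times n$ matrices with zero diagonals, and the rows of $\Delta$ sum to zero, then
$\E\big(\sum_{s<t}\Delta_{st}y_{\sigma(s)\sigma(t)}\big)^2\le Cn^{-2}\|\Delta\|^2\|y\|^2$.
\item[(iv)] For arrays $a,b$ in $\R^d$ with $[a]$ and $[b]$ bounded, and any $x$,
\begin{gather*}
\E\langle W(a^\sigma),x\rangle^2\le C\|x\|^2,\\
\E\|W(a^\sigma)-W(b^\sigma)\|^2+\E\big(R(a^\sigma)-R(b^\sigma)\big)^2\le Cm[a-b]^2 .
\end{gather*}
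In particular, $\E Q(a^\sigma)\le Cm$ and $R(a^\sigma)=\OP(\sqrt m)$.
\end{enumerate}
\end{lemma}

\section{The portmanteau statistic under arbitrary innovations}\label{sec:asymp}

\subsection{Residual cross-covariance matrices}

Under our assumptions $\hat\theta$ need not be consistent, and the usual expansions in $\hat\theta-\theta$ are not available. The effect of estimation can nevertheless be bounded. The reason is that the filter which turns innovations into residuals is rational of bounded degree, and remains so after any standardization.

\begin{lemma}\label{lem:est}
Let Assumptions~\ref{ass:theta} and~\ref{ass:m} hold, and let $a$ be the array of standardized innovations. Uniformly in $\theta\in\Theta$ and $f$, the matrix $\bG_0(\hat\theta)$ is invertible with probability tending to one and, after an orthogonal transformation of the $\hat a_t$,
\[
\|\hat a-a\|=\OP(n^{-1/2}),\qquad \Qn-Q(a)=\OP(1+m/\sqrt n)=\oP(\sqrt m).
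\]
\end{lemma}

It follows that $\Qn=\OP(m)$ uniformly. The modified statistics of Ljung and Box, Hosking, and Li and McLeod therefore differ from $\Qn$ by $\OP(m^2/n)$. When $m=o(n^{2/3})$ this is $\oP(\sqrt m)$, and the theorems of Section~\ref{sec:size} apply to them as well.

\subsection{The diagonal terms}\label{sec:diag}

Fix a deterministic sequence of standardized arrays and a number $0<\eta<1$. Arrange the positions on a circle. Let $G_{st}=1$ if the circular distance between $s$ and $t$ is in $\{1,\dots,m\}$, and $G_{st}=0$ otherwise. Two given items occupy positions with $G_{st}=1$ with probability
\[
\pi=2m/(n-1)\to0 .
\]
With $x_{ij}=nh_ih_j$ for $i\ne j$, and $D^\circ=\sum_{s<t}G_{st}x_{\sigma(s)\sigma(t)}$, we have
\begin{equation}\label{eq:circ}
D(a^\sigma)\le D^\circ,\qquad \E\big(D^\circ-D(a^\sigma)\big)\le Cm^2/n,
\end{equation}
since closing the circle adds $m(m+1)/2$ pairs of positions. Moreover,
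\begin{equation}\label{eq:mean}
\E D^\circ=\pi\sum_{i<j}x_{ij}=md^2-\frac{mn}{n-1}\Big(\sum_ih_i^2-\frac{d^2}n\Big)\le md^2 .
\end{equation}

The variance of $D^\circ$ may be dominated by pairs of items that almost never meet. We therefore replace the $J=\lceil\eta/\pi\rceil$ largest of the $x_{ij}$, $i<j$, by zero, and call the resulting symmetric matrix $\tilde x$. Put
\[
\Lambda=md^2-\pi\sum_{i<j}\tilde x_{ij},\qquad v=\pi\sum_{i<j}\tilde x_{ij}^2,\qquad \omega=\sqrt m+\Lambda+\sqrt v .
\]
By \eqref{eq:mean}, $\Lambda$ is the sum of two nonnegative terms,
\begin{equation}\label{eq:Lambda}
\Lambda=\pi\sum_{i<j}(x_{ij}-\tilde x_{ij})+\frac{mn}{n-1}\Big(\sum_ih_i^2-\frac{d^2}n\Big),
\end{equation}
and the first is at least $\pi J\max\tilde x_{ij}$. As $\Lambda\le md^2$ and $v\le md^2\max\tilde x_{ij}$, we get
\begin{equation}\label{eq:basic}
\max_{i<j}\tilde x_{ij}\le\Lambda/\eta,\qquad m\sum_ih_i^2\le\Lambda+d^2,\qquad \omega=O(m).
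\end{equation}
Finally, let $y=\tilde x/\omega$, so that $0\le y_{ij}\le1/\eta$ and $\pi\sum_{i<j}y_{ij}^2\le1$. Define
\[
Y=\sum_{s<t}(G_{st}-\pi)\,y_{\sigma(s)\sigma(t)},\qquad Y^*=\sum_{i<j}y_{ij}(I^*_{ij}-\pi),
\]
where the $I^*_{ij}$ are independent Bernoulli$(\pi)$ variables. Unless one of the $J$ deleted pairs meets, an event of probability at most $\eta+\pi$,
\begin{equation}\label{eq:rep}
D^\circ=md^2-\Lambda+\omega Y .
\end{equation}
The next lemma says that pairs of items meet as if independently.

\begin{lemma}\label{lem:diag}
Let Assumption~\ref{ass:m} hold. Every subsequence has a further subsequence along which $Y$ and $Y^*$ converge in distribution to the same centered variable $Y_\infty$. Its cumulant of order $\kappa\ge2$ is $\lim\pi\sum_{i<j}y_{ij}^\kappa$.
\end{lemma}

\subsection{The cross terms}

If $\omega/\sqrt m\to\infty$, the cross terms are negligible on the scale $\omega$, by Lemma~\ref{lem:mom}{\it (iv)}. In the remaining case they are asymptotically Gaussian and independent of the diagonal terms.

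\begin{lemma}\label{lem:cross}
Let Assumption~\ref{ass:m} hold. Along any subsequence with $\omega=O(\sqrt m)$, for all real $z_1,z_2$,
\[
\E\exp\big(\ii z_1Y+\ii z_2R(a^\sigma)/\sqrt m\big)=e^{-d^2z_2^2}\,\E\exp(\ii z_1Y)+o(1).
\]
\end{lemma}

\section{The size of the Chitturi--Hosking--Li--McLeod test}\label{sec:size}

\subsection{Unrestricted innovation densities}

We use the following form of Feige's inequality, which is the case $\delta\ge1$ of Theorem~1.1 in \citet{Fu26}; see also \citet{NW26} and \citet{L26}.

\begin{proposition}[\citealp{Fu26}]\label{prop:feige}
Let $\Sigma$ be a sum of $K$ independent nonnegative random variables, each with mean at most one. For every $\delta\ge1$,
\[
\P(\Sigma\ge\E\Sigma+\delta)\le1-\Big(1-\frac1{K+\delta}\Big)^K\le1-e^{-1}.
\]
\end{proposition}

The matching lower bound comes from rare large shocks. Let $\xi$ have a fixed spherical density with covariance $v_0\Id$ and finite fourth moments. Given $\beta>0$ and a sequence $\zeta=\zeta_n>0$, let $f_n$ be the density of
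\begin{equation}\label{eq:shock}
\xi+\varrho I^*V,\qquad \P(I^*=1)=1-\P(I^*=0)=\frac\beta{\sqrt{nm}},\qquad\varrho^2=\frac{d\zeta\sqrt{nm}}\beta,
\end{equation}
where $V$ is uniform on the unit sphere and $\xi,I^*,V$ are independent. The shock $\varrho I^*V$ has covariance $\zeta\Id$. Put $H=d\zeta/(v_0+\zeta)$.

\begin{lemma}\label{lem:shock}
Let Assumptions~\ref{ass:theta} and~\ref{ass:m} hold, and suppose that $m^{-1/2}+m/n=o(H^2)$. For every $u<\beta^{-2}-1$,
\[
\liminf_{n\to\infty}\ \inf_{\theta\in\Theta}\P^{(n)}_{\theta;f_n}\big(\Qn>md^2+umH^2\big)\ge1-e^{-\beta^2}.
\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:size}
Let Assumptions~\ref{ass:theta} and~\ref{ass:m} hold, and let the critical values $c_n$ satisfy
\begin{equation}\label{eq:cn}
\liminf_{n\to\infty}\frac{c_n-md^2}{\sqrt m}>0,\qquad\frac{c_n}{md^2}\to\lambda\in[1,\infty).
\end{equation}
Then, uniformly in $\theta\in\Theta$,
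\[
\sup_f\ \Pn\big(\Qn>c_n\big)\longrightarrow1-e^{-1/\lambda}.
\]
The limit is the same if $f$ is restricted to convolutions of the standard normal density with compactly supported spherical laws. In particular, the chi-square test of any nominal level $0<\alpha<1/2$ has asymptotic size $1-1/e$.
\end{theorem}

The last assertion follows from $c_\alpha=md^2+z_\alpha d\sqrt{2m}+o(\sqrt m)$, where $z_\alpha>0$ is the upper normal $\alpha$-quantile. The densities of the restricted class are positive and smooth, with moments of all orders and Lipschitz scores. They satisfy the regularity and moment conditions that \citet{HL22} impose on~$f$. Since $m$ may grow arbitrarily slowly, the value $1-1/e$ is also obtained in their regime, in which $n\to\infty$ first and $m\to\infty$ afterwards.

The theorem also shows what it would cost to repair the test with a new table. A nonrandom critical value has asymptotic size at most $\alpha<1/2$ if and only if
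\[
\liminf_{n\to\infty}\frac{c_n}{c_\alpha}\ge\frac1{-\log(1-\alpha)} .
\]
For $\alpha=0.05$, the right-hand side is about $19.5$.

\subsection{Densities with bounded moments}

Let $\mathcal F_r(K)$ be the class of densities with a finite covariance matrix $\boldsymbol\Xi$ and $\E|\boldsymbol\Xi^{-1/2}(\epsilon_1-\E\epsilon_1)|^r\le K$. We take $K$ strictly larger than the Gaussian value of this moment. For $2\le r\le5/2$, put
\[
m^*_r=n^{(2r-4)/(4-r)},
\]
which increases from $1$ to $n^{2/3}$. Below $m^*_r$, the diagonal terms do not contribute to the fluctuations.

\begin{lemma}\label{lem:normal}
Let $2<r\le5/2$, $m\to\infty$, and $m/m_r^*\to0$. For standardized arrays with $\sum_i|a_i|^r=O(n^{1-r/2})$, the variable $(Q(a^\sigma)-md^2)/(d\sqrt{2m})$ is asymptotically standard normal.
\end{lemma}

Above $m_r^*$, the moment bound gives no protection.

\begin{theorem}\label{thm:moments}
Let Assumptions~\ref{ass:theta} and~\ref{ass:m} hold, with $m=o(n^{2/3})$. Let $2\le r\le5/2$ and $0<\alpha<1/2$.
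\begin{enumerate}
\item[(i)] If $m/m_r^*\to0$, then $\Pn(\Qn>c_\alpha)\to\alpha$ uniformly in $\theta\in\Theta$ and $f\in\mathcal F_r(K)$.
\item[(ii)] If $m/m_r^*\to\infty$, then $\sup_{f\in\mathcal F_r(K)}\Pn(\Qn>c_\alpha)\to1-1/e$ uniformly in $\theta\in\Theta$. Moreover, there is a spherical $f\in\mathcal F_r(K)$, not depending on $n$, such that $\limsup_n\Pn(\Qn>c_\alpha)=1-1/e$ for all $\theta\in\Theta$.
\end{enumerate}
\end{theorem}

Thus a bounded moment of order $5/2$ suffices for all $m=o(n^{2/3})$, and fourth moments are not needed. A finite variance suffices for no divergent sequence $m$ in that range, even pointwise in $f$. For $m=\lfloor n^{1/2}\rfloor$, the transition is at $r=12/5$.

\section{A portmanteau test based on permuted residuals}\label{sec:perm}

Since nonrandom critical values are so costly, we let the critical value depend on the data. For a specified $\theta$, this is the permutation test of \citet{WW43}. With $\theta$ estimated, the residuals are not exchangeable, but Lemma~\ref{lem:est} bounds the error uniformly in $f$.

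Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $Q(\hat a^\sigma)$ given the observations. The model is not refitted after permuting. Put
\[
\delta_n=m^{1/4}(1+m/\sqrt n)^{1/2},
\]
so that $1+m/\sqrt n=o(\delta_n)$ and $\delta_n=o(\sqrt m)$. The test rejects when $\Qn>\hat c_\alpha+\delta_n$.

\begin{theorem}\label{thm:perm}
Let Assumptions~\ref{ass:theta} and~\ref{ass:m} hold, and let $0<\alpha<1$.
\begin{enumerate}
\item[(i)] $\displaystyle\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\ \sup_f\ \Pn\big(\Qn>\hat c_\alpha+\delta_n\big)\le\alpha$.
\item[(ii)] Consider any sequence of laws of the observations, null or not, under which $n^{-1}\sum_t|\sqrt n\,\hat a_t|^r=\OP(1)$ for some $2<r\le5/2$ with $m/m_r^*\to0$. Then $\hat c_\alpha+\delta_n=c_\alpha+\oP(\sqrt m)$.
\end{enumerate}
\end{theorem}

Under the condition in {\it (ii)}, the new test has the same limiting rejection probability as the classical one whenever $(\Qn-md^2)/\sqrt m$ has a continuous limit law or tends to infinity. By Lemma~\ref{lem:est}, the condition holds in particular in the setting of Theorem~\ref{thm:moments}{\it (i)}, where the rejection probability therefore tends to $\alpha$.

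\section{Conclusions}\label{sec:concl}

As a test of the semiparametric VARMA hypothesis, the Gaussian portmanteau test has asymptotic size $1-1/e$ at all conventional levels. The failure is caused by chance encounters between large innovations. It disappears under a moment bound whose critical order depends on the number of lags, and it can be removed for all densities by permuting the residuals.

We have not determined the size for fixed $m$, nor on the boundary where $m$ is of the order of $m^*_r$, nor for the modified statistics beyond $m=o(n^{2/3})$. It also remains open whether the aligned rank tests of \citet{HL22}, whose validity is established for each $f$ separately, keep their level uniformly in~$f$.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Lemma~\ref{lem:mom}.}\medskip

Inclusion--exclusion over coincidences among items gives
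\begin{equation}\label{eq:mobius}
\E\prod_{j=1}^\nu u^j_{\sigma(t_j)}=\frac{(n-\nu)!}{n!}\sum_{\mathcal P}\prod_{B\in\mathcal P}\Big\{(-1)^{|B|-1}(|B|-1)!\sum_{i=1}^n\prod_{j\in B}u^j_i\Big\},
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,\nu\}$. The inner sum has modulus $|\sum_iu_i^j|$ if $B=\{j\}$, and at most $\prod_{j\in B}\|u^j\|$ otherwise. This proves {\it (i)}.

For {\it (ii)}, expand the square and consider two tuples that share exactly $i$ positions. Entrywise products satisfy $[uu']\le2\|u\|\|u'\|$, so {\it (i)} bounds the corresponding expectation by $Cn^{i-2\nu}\prod_j[u^j]^2$. Each tuple has at most $Cn^{\nu-i}$ such partners. Conclude with $2|cc'|\le c^2+c'^2$.

For {\it (iii)}, write the sum as $\sum_{i<j}y_{ij}\Delta_{\sigma^{-1}(i)\sigma^{-1}(j)}$. For two pairs that involve $\nu=2,3,4$ distinct items, the expected product of the two entries of $\Delta$ is $(n-\nu)!/n!$ times $\|\Delta\|^2$, $-\|\Delta\|^2$, $2\|\Delta\|^2$, respectively. Now argue as in {\it (ii)}.

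For {\it (iv)}, $\langle W(a^\sigma),x\rangle$ is a sum of $d^2$ forms of type {\it (ii)} with $\nu=2$ and $\|c\|^2\le n^2\|x\|^2$. Next write $R=R_3+R_4$, where $R_3$ collects the terms with $|s-t|=k$. The terms of $R_4$ involve four distinct positions, and there are at most $mn^2$ of them. Those of $R_3$ involve three, one of which carries a product of two coordinates of $a$, and there are at most $2mn$ of them. All have coefficient $n$. Replacing $a$ by $b$ in one factor at a time and applying {\it (ii)} proves~{\it (iv)}.

We record two refinements for standardized arrays. If $R_4'$ is the sum of any $T$ of the terms of $R_4$, then
\begin{equation}\label{eq:refine}
\E R_4'(a^\sigma)^2\le CT/n^2,\qquad \E R_3(a^\sigma)^2\le Cm\Big(\sum_ih_i^2+\frac1n\Big).
\end{equation}
The first is {\it (ii)}. For the second, split the product array into its centered part, of norm at most $(\sum_ih_i^2)^{1/2}$, and its mean, of modulus at most $d/n$. Then apply {\it (ii)} with $\nu=3$ and $\nu=2$. \qed\bigskip

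\noindent\textbf{Proof of Lemma~\ref{lem:est}.}\medskip

There is nothing to prove if $p=q=0$. Let $\bS=\sum_t(\epsilon_t-\bar\epsilon)(\epsilon_t-\bar\epsilon)'$, which is a.s.\ invertible for $n>d$. Then $a_t=\bS^{-1/2}(\epsilon_t-\bar\epsilon)$. Put $a_t=0$ for $t\notin\{1,\dots,n\}$, and $c=\bS^{-1/2}\bar\epsilon$. For $\vartheta\in\Theta$, define
\[
\bPhi(z)=\sum_{j\ge0}\bPhi_jz^j=\bS^{-1/2}\B_\vartheta(z)^{-1}\A_\vartheta(z)\A_\theta(z)^{-1}\B_\theta(z)\bS^{1/2},\qquad\bPhi_0=\Id,
\]
and $\tau_t=\sum_{j\ge t}\bPhi_jc$ for $t\ge1$. Since $\bS^{-1/2}Z_t(\vartheta)=\sum_{j<t}\bPhi_j(a_{t-j}+c)$,
\[
\tilde a_t:=\bS^{-1/2}\big(Z_t(\vartheta)-\bar Z(\vartheta)\big)=a_t+w_t-\bar w,\qquad w_t=\sum_{j\ge1}\bPhi_ja_{t-j}-\tau_t .
\]

{\it Step 1: decay.} Let $g=\det\B_\vartheta\det\A_\theta$ and $j_0=d(p+q)$. Both $\bPhi(z)-\Id$ and $\sum_{t\ge1}\tau_tz^t=z(\bPhi(1)-\bPhi(z))c/(1-z)$ vanish at zero and have the form $N(z)/g(z)$, with $N$ a polynomial of degree at most $j_0$. By Assumption~\ref{ass:theta}, the coefficients of $g$ are bounded and those of $1/g$ are $O(\rho^j)$ for some $\rho<1$, uniformly over $\Theta^2$. Multiplying by $g$ bounds $N$ in terms of the first $j_0$ coefficients of the series. Dividing by $g$ then bounds all its coefficients. This argument also applies after multiplication on the left by a unit vector $u'$. Let $n\ge j_0$, and put
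\[
{\bf M}=\sum_{j\ge1}\bPhi_j\bPhi_j'+\sum_{t=1}^n\tau_t\tau_t',\qquad x^2={\rm tr}\,{\bf M},\qquad x_u^2=u'{\bf M}u .
\]
We obtain, for $j\ge1$ and with $C$ free of $\bS$ and $c$,
\begin{equation}\label{eq:decay}
|\bPhi_j|+|\tau_j|\le C\rho^jx,\qquad |u'\bPhi_j|+|u'\tau_j|\le C\rho^jx_u .
\end{equation}
Hence $\|w\|\le Cx$. Also $n|\bar w|\le Cx$, because $|\sum_{t\le n}a_{t-j}|=|\sum_{s>n-j}a_s|\le j\sqrt d$. The same bounds hold for $u'w$ with $x_u$ in place of $x$.

{\it Step 2: expansion.} For $k,j,l\ge0$, let
\[
{\bf E}_{kjl}=\sum_{t=k+1}^na_{t-j}a_{t-k-l}'-1\{j=k+l\}\Id .
\]
If $j\ne k+l$, then $\E|{\bf E}_{kjl}|^2\le C/n$ by Lemma~\ref{lem:mom}{\it (ii)}. If $j=k+l$, then $|{\bf E}_{kjl}|\le\sum_{s>n-j}h_s\le d$, so $\E|{\bf E}_{kjl}|^2\le d^2j/n$. Since $\E|a_t|^2\le d/n$, the variables
\[
e_k=n^{-1/2}+\sum_{j,l\ge0}\rho^{j+l}\big(|{\bf E}_{kjl}|+|a_{j+k-l}|+|a_{j-k-l}|\big)
\]
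satisfy $\E e_k^2\le C/n$. They do not depend on $\vartheta$. Expanding $\bC_k=\sum_{t>k}\tilde a_t\tilde a_{t-k}'$ and using Step~1 gives, simultaneously for all $\vartheta$,
\begin{equation}\label{eq:Ck}
\Big|\bC_k-{\bf E}_{k00}-\sum_{l\ge0}\bPhi_{k+l}\bPhi_l'-\sum_{t=k+1}^n\tau_t\tau_{t-k}'\Big|\le Ce_k(x+x^2).
\end{equation}
Here the term $n^{-1/2}$ in $e_k$ accounts for $\bar w$, and the last two terms account for the products of $\tau$ with $a$.

{\it Step 3: the estimator.} For $k=0$, the subtracted terms in \eqref{eq:Ck} add up to $\Id+{\bf M}$. The same expansion for $u'\tilde a_t$, with the second bound in \eqref{eq:decay}, gives
\[
u'\bC_0u\ge1+x_u^2-Ce_0(x_u+x_u^2)\ge1-C^2e_0^2+x_u^2/2
\]
on the event $Ce_0\le1/4$, whose probability tends to one. On that event $\bC_0\ge(1-C^2e_0^2)\Id+{\bf M}/2$. So $\bC_0$ is invertible, and
\[
\det\bC_0\ge(1-C^2e_0^2)^d(1+x^2/2).
\]
At $\vartheta=\hat\theta$ we have $\det\bC_0=\det\bG_0(\hat\theta)/\det\bG_0(\theta)\le1$. Therefore $x=\OP(n^{-1/2})$ and $\bC_0=\Id+\OP(1/n)$. Up to an orthogonal transformation, $\hat a_t=\bC_0^{-1/2}\tilde a_t$, whence $\|\hat a-a\|=\OP(n^{-1/2})$.

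For $k\ge1$, $W_k(a)=\sqrt n\,{\bf E}_{k00}$ and $W_k(\hat a)=\sqrt n\,\bC_0^{-1/2}\bC_k\bC_0^{-1/2}$. By \eqref{eq:decay} and \eqref{eq:Ck}, $|W_k(\hat a)-W_k(a)|\le\OP(1)(\rho^k+e_k)$, where the factor $\OP(1)$ does not depend on $k$. Since $\E|W_k(a)|^2\le C$,
\[
|Q(\hat a)-Q(a)|\le\OP(1)\sum_{k\le m}(\rho^k+e_k)\big(|W_k(a)|+\rho^k+e_k\big)=\OP(1+m/\sqrt n).
\]
All these bounds are uniform in $\theta$ and $f$. \qed\bigskip

\noindent\textbf{Proof of Lemma~\ref{lem:diag}.}\medskip

Constants may depend on $\eta$. Let $U_1,\dots,U_n$ be i.i.d.\ uniform on $[0,1)$, viewed as a circle. Take for $\sigma$ the permutation that sorts them; it is independent of their order statistic. Let $I_{ij}$ indicate that $U_i$ and $U_j$ are within circular distance $\pi/2$, and put $Y^U=\sum_{i<j}y_{ij}(I_{ij}-\pi)$.

{\it Step 1: $Y^U-Y\to0$ in $L^2$.} We have $Y^U-Y=\sum_{s<t}\Delta_{st}y_{\sigma(s)\sigma(t)}$, where $\Delta_{st}=I_{\sigma(s)\sigma(t)}-G_{st}$, $s\ne t$, depends only on the order statistic. Fix $\varepsilon>0$. Given that $U_1$ and $U_2$ are within distance $(1-\varepsilon)\pi/2$, the number of points between them is dominated by a binomial variable of mean at most $(1-\varepsilon)m$. So items 1 and 2 are within $m$ positions on the circle with conditional probability tending to one. That event and $\{I_{12}=1\}$ both have probability $\pi$. Their symmetric difference therefore has probability $o(\pi)$, which means that $\E\|\Delta\|^2=o(n^2\pi)$.

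The $I_{ij}$ are pairwise independent. Hence the row sums $r_s$ of $\Delta$ satisfy $\E\sum_sr_s^2\le2mn$ and $\E(\sum_sr_s)^2\le4mn$. With $\bar r$ their average, write
\[
\Delta_{st}=\Delta^\circ_{st}+g_s+g_t\quad(s\ne t),\qquad g_s=\frac{r_s-\bar r}{n-2}+\frac{\bar r}{2(n-1)} .
\]
Then $\Delta^\circ$ has zero row sums, the decomposition is orthogonal, and $\E[g]^2\le Cm/n$. By Lemma~\ref{lem:mom}{\it (iii)} and $\|y\|^2\le2/\pi$, the contribution of $\Delta^\circ$ has second moment $o(1)$. The rest equals $\sum_iy_{i\cdot}\,g_{\sigma^{-1}(i)}$, where $y_{i\cdot}=\sum_jy_{ij}\le ndh_i/\omega$. By Lemma~\ref{lem:mom}{\it (ii)} and \eqref{eq:basic}, its second moment is at most
\[
Cm\sum_ih_i^2/\omega^2\le C(\Lambda+d^2)/\omega^2\le C/\sqrt m .
\]

{\it Step 2: cumulants.} The cumulant of order $\kappa\ge2$ of $Y^U$ is
\[
\sum_{e_1,\dots,e_\kappa}y_{e_1}\cdots y_{e_\kappa}\,{\rm cum}(I_{e_1},\dots,I_{e_\kappa}),
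\]
where each $e_l$ is a pair of items. Consider the graph formed by these pairs, and let $\nu$ be its number of vertices. If it is disconnected or has a cut vertex, its edges split into two nonempty families with at most one common vertex. By rotation invariance the two families of indicators are independent, so the joint cumulant vanishes. If the graph is connected, the joint cumulant is $O(\pi^{\nu-1})$. Indeed, the mean of a product of indicators is at most $\pi$ to the number of edges of a spanning forest, and in any partition of the edges these numbers add up to at least $\nu-1$.

Graphs with a single edge contribute $\pi\sum_{i<j}y_{ij}^\kappa+o(1)$. The remaining graphs are 2-connected with $\nu\ge3$. Such a graph is built from a cycle by successively adding paths between existing vertices (an ear decomposition). Bound the weights of repeated edges by $1/\eta$, and sum over the items at the inner vertices of the paths, in reverse order. A path with no inner vertex contributes at most $1/\eta$. A path with $j\ge1$ inner vertices contributes at most an entry of the matrix power $y^{j+1}$, hence at most $\|y\|^{j+1}\le C\pi^{-j}$. The initial cycle, of length $j\ge3$, contributes at most ${\rm tr}\,y^j\le\|y\|^j\le C\pi^{3/2-j}$. The total weight of each shape of graph is thus $O(\pi^{3/2-\nu})$, and its contribution to the cumulant is $O(\pi^{1/2})$.

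The cumulants of both $Y^U$ and $Y^*$ are therefore $\pi\sum_{i<j}y_{ij}^\kappa+o(1)$, and $\pi\sum_{i<j}y_{ij}^\kappa\le\eta^{2-\kappa}$. Along a further subsequence they all converge. This bound ensures that the limiting moments determine a law, and the lemma follows. \qed\bigskip

\noindent\textbf{Proof of Lemma~\ref{lem:cross}.}\medskip

{\it Step 1: removing large leverages.} Fix $M$ and call item $i$ large if $h_i>M/\sqrt n$. Let $H_M$ be the total leverage of the large items. For two large items, $x_{ij}>M^2$, so $\tilde x_{ij}\le\tilde x_{ij}^2/M^2$. By \eqref{eq:Lambda} and \eqref{eq:basic},
\[
mH_M^2\le\pi\sum_{i<j\ \rm large}x_{ij}+m\sum_ih_i^2\le2\Lambda+v/M^2+d^2 .
\]
Since $\omega=O(\sqrt m)$, we get $\limsup_nH_M\le C/M$. Set the large items to zero, and center and standardize again. For large $M$ and $n$, this gives a standardized array $b$ with
\begin{equation}\label{eq:b}
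\|a-b\|^2\le C/M,\qquad\max_i|b_i|^2\le CM/\sqrt n .
\end{equation}
By Lemma~\ref{lem:mom}{\it (iv)}, $\E(R(a^\sigma)-R(b^\sigma))^2\le Cm/M$. As $M$ is arbitrary, it suffices to prove the assertion for $R(b^\sigma)$ with $M$ fixed and $Y$ unchanged. Note that $\sum_i|b_i|^4=O(n^{-1/2})$.

{\it Step 2: intervals.} Fix an integer $K$ and split the positions into $K$ intervals of length $n/K+O(1)$. Close each interval into a circle, and let $G'$ be the analogue of $G$ for these $K$ circles. The matrix $G-G'$ has zero row sums and $O(m^2)$ nonzero entries. By Lemma~\ref{lem:mom}{\it (iii)}, replacing $G$ by $G'$ changes $Y$ by a variable with second moment $O(m/n)$. Hence $Y=\sum_{l\le K}Y_l+\oP(1)$, where $Y_l$ depends only on the restriction of $\sigma$ to the $l$th interval.

Let $W^l$ be the part of $W(b^\sigma)$ formed by the terms with $t$ and $t-k$ both in the $l$th interval. Write
\[
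R(b^\sigma)=2\sum_{l\le K}\langle W^l,W^1+\dots+W^{l-1}\rangle+R'.
\]
The remainder $R'$ consists of $R_3$, of at most $Cmn^2/K$ terms of $R_4$ that lie within one interval, and of $O(m^2n)$ terms of $R_4$ in which a pair straddles two intervals. By \eqref{eq:refine},
\begin{equation}\label{eq:Rprime}
\limsup_n\E R'^2/m\le C/K,\qquad\text{with $C$ free of $K$.}
\end{equation}

Now condition on the sets $\mathcal A_1,\dots,\mathcal A_K$ of items allocated to the intervals. The arrangements within intervals become independent and uniform. By Chebyshev's inequality, $\sum_{\mathcal A_l}b_ib_i'\to\Id/K$ in probability and $\sum_{\mathcal A_l}b_i=\OP(1)$. It thus suffices to treat deterministic sequences of allocations for which the first sums converge to $\Id/K$ and the second are bounded. In Steps 3 and 4, constants may depend on $M$, $K$, and this bound.

{\it Step 3: a central limit theorem.} Let $x=(x_1,\dots,x_m)$ be deterministic with $\|x\|$ bounded. We claim that all moments of $\langle W^l,x\rangle$ are bounded and that
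\begin{equation}\label{eq:clt}
\E e^{\ii\langle W^l,x\rangle}=e^{-\|x\|^2/(2K)}+o(1)\qquad\text{if }\max_k|x_k|\to0 .
\end{equation}
The moment of order $\kappa$ is a sum over $\kappa$-tuples of pairs $(t,t-k)$, which form a multigraph on the positions. Group the terms by the shape of this multigraph and apply Lemma~\ref{lem:mom}{\it (i)} within the interval. A vertex of degree $g$ carries a product $u$ of $g$ coordinates of $b$. We have $[u]\le C$ if $g=1$ and, by \eqref{eq:b}, $[u]\le Cn^{-(g-2)/4}$ if $g\ge2$. The resulting bound factorizes over components. A component with $e$ edges, $\nu$ vertices, and $\nu_1$ vertices of degree one has the factor
\[
Cn^{e/2}\,n^{-\nu}\,n^{-(2e-2\nu+\nu_1)/4}\,n\,\Psi=Cn^{1-\nu/2-\nu_1/4}\,\Psi .
\]
Here the factor $n$ counts the positions of one vertex, and $\Psi$ is the sum, over the lags along a spanning tree, of the product of the $|x_k|$ over all edges.

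If the component is a tree, then $\nu_1\ge2$ and $\Psi\le(\sum_k|x_k|)^{\nu-1}\le Cm^{(\nu-1)/2}$. The factor is then $O((m/n)^{(\nu-1)/2})=o(1)$. Otherwise, take an edge outside the tree and a tree edge on the cycle that it closes. With the other tree lags fixed, the lags of these two edges determine each other. The Cauchy--Schwarz inequality gives $\Psi\le Cm^{(\nu-2)/2}$. The factor is then $O((m/n)^{(\nu-2)/2})$, which is $o(1)$ unless $\nu=2$. For $\nu=2$ and $e\ge2$, it is at most $C\sum_k|x_k|^e$.

So all moments are bounded. If $\max_k|x_k|\to0$, only disjoint double edges survive. For these, partitions with a block of size at least two are negligible in \eqref{eq:mobius}, because $\max_i|b_i|\to0$. Each vertex then contributes $(\Id+o(1))/n$, and each double edge contributes $\|x\|^2/K+o(1)$ after summation over $t$ and $k$. The constraint of disjointness excludes a fraction $O(1/n)$ of the placements. The moment of order $\kappa$ is thus $(\kappa-1)!!\,(\|x\|^2/K)^{\kappa/2}+o(1)$ for even $\kappa$, and $o(1)$ for odd $\kappa$. This proves \eqref{eq:clt}.

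{\it Step 4: independence.} We need three facts. First, Step~3 gives $\E|W^l_k|^4\le C$, so $\max_k|W_k^l|=\oP(\sqrt m)$. Second, by Lemma~\ref{lem:mom}{\it (iv)}, the inner product of $W^l$ with another $W^{l'}$, or with an independent copy of any $W^{l'}$, is $\OP(\sqrt m)$. Third, $\|W^l\|^2/m\to d^2/K$ in probability. Indeed, its cross terms are $\OP(\sqrt m)$. Its diagonal terms differ by $\OP(m^2/n)$ from their circular version. That version has mean $md^2/K+o(m)$ and, by Lemma~\ref{lem:mom}{\it (iii)}, variance at most $Cmn(\sum_i|b_i|^4)^2=O(m)$.

Let $S_l=2z_2(W^1+\dots+W^{l-1})/\sqrt m$, and let $\tilde S_l$ be computed from an independent copy of the first $l-1$ intervals. By the three facts, in probability,
\[
\max_k|S_{l,k}|\to0,\qquad\langle S_l,\tilde S_l\rangle\to0,\qquad\|S_l\|^2\to4z_2^2d^2(l-1)/K .
\]
Put $\psi(x)=e^{\ii\langle W^l,x\rangle}-e^{-\|x\|^2/(2K)}$, and let $\E_l$ and $\E_{<l}$ denote expectation over the $l$th interval and over the earlier ones. Applying \eqref{eq:clt} to $S_l$, $\tilde S_l$, and $S_l-\tilde S_l$ shows that $\E_l\{\psi(S_l)\overline{\psi(\tilde S_l)}\}\to0$ in probability. Let $\phi$ be any function of the $l$th interval and $\chi$ any function of the earlier ones, both of modulus at most one. By the Cauchy--Schwarz inequality,
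\[
\big|\E\{\phi\chi\psi(S_l)\}\big|^2\le\E_l\big|\E_{<l}\{\chi\psi(S_l)\}\big|^2\le\E\big|\E_l\{\psi(S_l)\overline{\psi(\tilde S_l)}\}\big|\to0 .
\]
Use this with $\phi=e^{\ii z_1Y_l}$ for $l=K,K-1,\dots,2$. Each step replaces $e^{\ii\langle W^l,S_l\rangle}$ by the constant $\exp(-2z_2^2d^2(l-1)/K^2)$. Hence
\[
\E\exp\Big(\ii z_1\sum_lY_l+\ii\sum_l\langle W^l,S_l\rangle\Big)=e^{-d^2z_2^2(1-1/K)}\,\E\exp\Big(\ii z_1\sum_lY_l\Big)+o(1).
\]
Average over the allocation, and let $K\to\infty$ using \eqref{eq:Rprime}. \qed\bigskip

\noindent\textbf{Proof of Lemma~\ref{lem:shock}.}\medskip

The number of shocks in the sample is $N=\beta\sqrt{n/m}\,(1+\oP(1))$, which tends to infinity. The hypothesis implies $\zeta m^{1/4}\to\infty$, so $\varrho^4/n\to\infty$. Since $\xi$ has finite fourth moments, $\max_t|\xi_t|=\oP(\varrho)$. By the law of large numbers, $\bS=n(v_0+\zeta)(\Id+\oP(1))$, and $|\bar\epsilon|^2=\OP((v_0+\zeta)/n)$. Therefore the items with a shock have leverages $(H/N)(1+\oP(1))$, uniformly. The squared leverages of the other items sum to $\OP(1/n)$. In particular, for pairs of shocks,
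\[
x_{ij}=\beta^{-2}mH^2(1+\oP(1))\quad\text{uniformly,}
\]
and $\sum_ih_i^2=\OP(H^2/N+1/n)=\oP(H^2)$.

Condition on the unordered sample, with the shocks marked. By \eqref{eq:mean}, $D^\circ$ has conditional mean $md^2+\oP(mH^2)$. Pairs of shocks account for $mH^2(1+\oP(1))$ of it, because $\pi N(N-1)/2\to\beta^2$ in probability. Apply Lemma~\ref{lem:mom}{\it (iii)} with $\Delta_{st}=G_{st}-\pi$ to the sum over all other pairs. Its conditional variance is at most $Cmn\,\OP(1/n)\sum_ih_i^2=\OP(m)$. By \eqref{eq:circ} and Lemmas~\ref{lem:mom}{\it (iv)} and~\ref{lem:est}, $\Qn-D^\circ=\OP(\sqrt m+m^2/n)=\oP(mH^2)$. Thus, on the event that two shocks occur at most $m$ time units apart,
\[
\Qn\ge md^2+(\beta^{-2}-1)mH^2+\oP(mH^2).
\]
Given $N$, the complement of this event has probability
\[
\binom{n-m(N-1)}N\Big/\binom nN\le e^{-mN(N-1)/n},
\]
and the right-hand side tends to $e^{-\beta^2}$ in probability. \qed\bigskip

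\noindent\textbf{Proof of Theorem~\ref{thm:size}.}\medskip

{\it Lower bound.} Apply Lemma~\ref{lem:shock} with $\xi$ standard normal and $\zeta=n$, so that $H\to d$. For $\beta^2<1/\lambda$, choose $u$ between $\lambda-1$ and $\beta^{-2}-1$. The lower limit of the rejection probability is at least $1-e^{-\beta^2}$, uniformly in $\theta$. Let $\beta^2\uparrow1/\lambda$.

{\it Upper bound.} Condition \eqref{eq:cn} is unaffected by changes of order $o(\sqrt m)$ in $c_n$. By Lemma~\ref{lem:est} and conditioning, it therefore suffices to show that
\[
\limsup_n\P\big(Q(a^\sigma)>c_n\big)\le1-e^{-1/\lambda}
\]
for every deterministic sequence of standardized arrays. Fix $\eta$. Take a subsequence that attains the upper limit, along which Lemma~\ref{lem:diag} applies and
\[
\frac{\sqrt m}\omega\to\gamma\in[0,1],\qquad\frac{md^2}\omega\to\mu\in(0,\infty],\qquad\frac{c_n-md^2+\Lambda}\omega\to\tau\in[0,\infty].
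\]
Then $Y+R(a^\sigma)/\omega$ converges in distribution to $T=Y_\infty+\gamma d\sqrt2\,\mathcal N$, with $\mathcal N$ standard normal and independent of $Y_\infty$. This follows from Lemma~\ref{lem:cross} if $\gamma>0$, and from Lemma~\ref{lem:mom}{\it (iv)} if $\gamma=0$. By \eqref{eq:circ} and \eqref{eq:rep},
\[
\limsup_n\P\big(Q(a^\sigma)>c_n\big)\le\eta+\P(T\ge\tau).
\]
As $\eta$ is arbitrary, it remains to prove $\P(T\ge\tau)\le1-e^{-1/\lambda}$. This is trivial if $\tau=\infty$. There are three other cases.

{\it Case 1: $\tau=0$.} Since $\omega=O(m)$, we must have $\lambda=1$. By \eqref{eq:cn}, $\gamma=0$ and $\Lambda/\omega\to0$. Hence $v/\omega^2\to1$ and, by \eqref{eq:basic}, $\max y_{ij}\to0$. By Lemma~\ref{lem:diag}, $T$ is standard normal, and $\P(T\ge0)=1/2<1-1/e$.

{\it Case 2: $0<\tau<\infty$ and $\lambda=1$.} Let $I_1',\dots,I_n'$ be Bernoulli$(1/2)$ variables, independent of each other and of the $I_{ij}^*$, and put
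\[
\Sigma_n=\sum_{i<j}y_{ij}I_{ij}^*+2\gamma d\sqrt{2/n}\,\sum_{i=1}^nI_i' .
\]
By Lemma~\ref{lem:diag}, $\Sigma_n-\E\Sigma_n$ converges in distribution to $T$. The summands of $\Sigma_n$ are independent and nonnegative, and their largest mean is $O(\pi+n^{-1/2})$, hence eventually below $\tau/2$. Proposition~\ref{prop:feige}, applied to $2\Sigma_n/\tau$ with $\delta=1$, gives
\[
\P(T\ge\tau)\le\liminf_n\P(\Sigma_n-\E\Sigma_n>\tau/2)\le1-1/e .
\]

{\it Case 3: $0<\tau<\infty$ and $\lambda>1$.} Now $\mu<\infty$ and $\gamma=0$. The mean of $\Sigma_n$ is $(md^2-\Lambda)/\omega$, which tends to $\lambda\mu-\tau\le\mu$. Thus $\Sigma_n$ converges in distribution to $T+\lambda\mu-\tau$. For any fixed $K$, its summands can be gathered into $K$ groups, each with mean at most $\mu/K+o(1)$. Let $1<\lambda'<\lambda''<\lambda$ and $(\lambda'-1)K\ge1$. Proposition~\ref{prop:feige}, applied to the rescaled group sums with $\delta=(\lambda'-1)K$, gives
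\[
\P(T\ge\tau)\le\liminf_n\P(\Sigma_n>\lambda''\mu)\le1-\Big(1-\frac1{\lambda'K}\Big)^K .
\]
Let $K\to\infty$, and then $\lambda'\uparrow\lambda$. \qed\bigskip

\noindent\textbf{Proof of Lemma~\ref{lem:normal}.}\medskip

Put $\kappa=r/2\in(1,5/4]$, and fix $\eta$. The condition $m/m^*_r\to0$ means that $n^{1-\kappa}=o(m^{\kappa/2-1})$. Since $\sum_ih_i^\kappa=O(n^{1-\kappa})$,
\[
\pi\sum_{i<j}x_{ij}^\kappa=O(mn^{1-\kappa})=o(m^{\kappa/2}).
\]
By H\"older's inequality and $\pi J\le2$, the first term of \eqref{eq:Lambda} is $o(\sqrt m)$. So is the second, because
\[
m\sum_ih_i^2\le m\Big(\sum_ih_i^\kappa\Big)^{2/\kappa}=o(m^{2-2/\kappa}),\qquad 2-2/\kappa\le2/5 .
\]
Hence $\Lambda=o(\sqrt m)$ and, by \eqref{eq:basic}, $v\le(\Lambda/\eta)^{2-\kappa}\pi\sum_{i<j}x_{ij}^\kappa=o(m)$. Thus $\omega/\sqrt m\to1$, and $Y\to0$ in probability by Lemma~\ref{lem:diag}. Since $\eta$ is arbitrary and $m=o(n^{2/3})$, \eqref{eq:rep} and \eqref{eq:circ} give $D(a^\sigma)=md^2+\oP(\sqrt m)$. By Lemma~\ref{lem:cross}, $R(a^\sigma)/\sqrt m$ is asymptotically normal with mean zero and variance $2d^2$. \qed\bigskip

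\noindent\textbf{Proof of Theorem~\ref{thm:moments}.}\medskip

{\it (i)} Here $r>2$, since $m_2^*=1$. Leverages are affine invariant, so to bound them we may assume that $f$ has mean zero and covariance $\Id$. Uniformly over $\mathcal F_r(K)$, we have $\bS/n\to\Id$ in probability and $\sum_t|\epsilon_t-\bar\epsilon|^r=\OP(n)$. Thus $\sum_t|a_t|^r=\OP(n^{1-r/2})$. Apply Lemma~\ref{lem:normal} conditionally on the unordered sample, and then Lemma~\ref{lem:est}.

{\it (ii)} The upper bounds follow from Theorem~\ref{thm:size}. In \eqref{eq:shock}, take $\beta<1$ and $\zeta=w_nm^{-1/4}$. Then
\[
\E|\varrho I^*V|^r=O\big(w_n^{r/2}(m_r^*/m)^{(4-r)/8}\big).
\]
Let $w_n\to\infty$ so slowly that this quantity and $\zeta$ tend to zero. Then $H^2\sqrt m\to\infty$. Since $m/n=o(m^{-1/2})$, Lemma~\ref{lem:shock} applies with some $u>0$, and $c_\alpha-md^2=o(mH^2)$. So, for each fixed $\xi$,
\begin{equation}\label{eq:lower}
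\liminf_n\ \inf_\theta\ \P^{(n)}_{\theta;f_n}(\Qn>c_\alpha)\ge1-e^{-\beta^2}.
\end{equation}
If $\xi$ is standard normal, then $f_n\in\mathcal F_r(K)$ for large $n$. Letting $\beta\uparrow1$ proves the first assertion.

For the second, start from a standard normal $\xi_0$, put $n_0=1$, and fix a small $\varepsilon>0$. Given $\xi_{j-1}$, let $\xi_j$ be the variable \eqref{eq:shock} with $\xi=\xi_{j-1}$, $\beta=\beta_j=j/(j+1)$, and $n=n_j$. Choose $n_j>n_{j-1}$ so large that the following hold: the new shock has $L^r$ norm at most $\varepsilon2^{-j}$; it is nonzero with probability at most $2^{-j}/n_{j-1}$; and the infimum in \eqref{eq:lower} at $n=n_j$ is at least $1-e^{-\beta_j^2}-1/j$. The $\xi_j$ converge in $L^r$ to a variable with a spherical density $f$. Its covariance is at least $\Id$, and its $L^r$ norm exceeds that of $\xi_0$ by at most $\varepsilon$. So $f\in\mathcal F_r(K)$ for small $\varepsilon$. A sample of size $n_j$ from $f$ contains a shock of index larger than $j$ with probability at most $2^{-j}$. The rejection probabilities along $(n_j)$ therefore have lower limit at least $1-1/e$. \qed\bigskip

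\noindent\textbf{Proof of Theorem~\ref{thm:perm}.}\medskip

{\it (i)} Let $\P_\sigma$ and $\E_\sigma$ refer to a uniform permutation $\sigma$, with the observations held fixed. Both $a$ and $\hat a$ are standardized, so $[\hat a-a]=\|\hat a-a\|$. By Lemma~\ref{lem:mom}{\it (iv)}, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:est},
\[
\E_\sigma|Q(\hat a^\sigma)-Q(a^\sigma)|\le Cm\|\hat a-a\|=\OP(m/\sqrt n)=\oP(\delta_n).
\]
Fix $\varepsilon>0$. With probability tending to one, uniformly in $\theta$ and $f$,
\[
|\Qn-Q(a)|\le\delta_n/2\qquad\text{and}\qquad\P_\sigma\big(|Q(\hat a^\sigma)-Q(a^\sigma)|>\delta_n/2\big)\le\varepsilon .
\]
If these hold and the test rejects, then $Q(a)>\hat c_\alpha+\delta_n/2$, and so
\[
\P_\sigma\big(Q(a^\sigma)\ge Q(a)\big)\le\P_\sigma\big(Q(\hat a^\sigma)>\hat c_\alpha\big)+\varepsilon\le\alpha+\varepsilon .
\]
The left-hand side is the permutation $p$-value of the exchangeable array $a$. For every $f$, it is at most $\alpha+\varepsilon$ with probability at most $\alpha+\varepsilon$. Let $\varepsilon\to0$.

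{\it (ii)} By Lemma~\ref{lem:normal} applied to $\hat a$, the conditional law of $(Q(\hat a^\sigma)-md^2)/(d\sqrt{2m})$ converges in probability to the standard normal law. Hence $\hat c_\alpha=md^2+z_\alpha d\sqrt{2m}+\oP(\sqrt m)$. Since $c_\alpha$ has the same expansion and $\delta_n=o(\sqrt m)$, the assertion follows. \qed

\end{document}
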